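\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tor}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Optimality of SP-Allreduce: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allreduce on a torus can be performed with minimum traffic and with equal load on all links in each round. Cherniavskii, Kupavskii, Mironov, and Moiseev determined how many rounds this requires: on a $d$-dimensional torus of side $n$ and diameter $H$, the minimum is $2H$ for odd $n$ and $2H-1$ for even $n$. Their lower bound rests on a structural description of the schedules with the fewest transmissions.

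We give a short proof that needs no such description and treats both parities at once. If $p$ nodes use fewer than $2p$ transmissions, then some transmission ends one route between antipodal nodes and begins another. Adding the lengths of the two routes gives the exact bound. The argument also applies to unequal side lengths and to coded messages.
\end{abstract}

\section{Introduction}\label{sec:intro}
In an allreduce operation, each of $p$ nodes starts with a vector, and all of them must learn the elementwise aggregate of these vectors. The operation is used throughout distributed training and scientific computing, often on torus networks. In the $\alpha$--$\beta$ model~\cite{rabenseifner}, its cost consists of a charge for each round and a charge for the data crossing the links. Once the second charge is as small as possible, only the number of rounds remains to be optimized.

Ring allreduce~\cite{patarasuk} sends the minimum volume in $2(p-1)$ rounds. On a $d$-dimensional torus of side $n$, Bucket~\cite{jain} does so in $2d(n-1)$ rounds. Cherniavskii, Kupavskii, Mironov, and Moiseev~\cite{sp} introduced SP-allreduce, which takes $2H$ rounds, where $H=d\lfloor n/2\rfloor$ is the diameter. Their main theorem~\cite[Theorem~4.2]{sp} states that, among \emph{fully bandwidth-optimal} schemes, this is the minimum for odd $n$ and one more than the minimum for even $n$.

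The difficult part of that theorem is the lower bound. A scheme need not finish collecting the inputs before it starts distributing the result, so one cannot simply charge $H$ rounds to each task. The proof in~\cite{sp} deals with this by showing that minimum volume forces the two tasks to be separated.

We avoid the question of separation. For each node, we mark the first transmission on a route to its antipode and the last transmission on a route back. This places $2p$ marks on at most $2p-2$ transmissions. A transmission with two marks joins two long routes, and the schedule needs enough rounds to traverse one after the other.

\subsection{Our Contributions}
\begin{enumerate}
\item We reprove the optimality theorem of~\cite{sp} for all $n\geq3$ and $d\geq1$. The lower bound is Lemma~\ref{lem:main}, whose proof consists of the pigeonhole principle and one distance calculation. It replaces the covering-number and equality-case analysis of~\cite[Appendix~A]{sp}.
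\item The lower bound holds under weaker hypotheses. It needs only fewer than $2p$ transmissions per vector position, rather than exactly $2p-2$. Section~\ref{sec:extensions}, which is not needed for the theorem, extends it to unequal sides and to messages that mix positions.
\end{enumerate}
The matching schedules are those of~\cite{sp}. We describe and verify them in Section~\ref{sec:construction}, so the proof of the theorem uses no outside result.

\section{Model and Background}\label{sec:model}
\subsection{Allreduce and chains of transmissions}
We work in the model of~\cite{sp}. Every node has an input vector of $N$ bits, and the reduction operator is associative and commutative. A scheme runs for $S$ rounds. In a round, a node may send any number of messages, computed from what it held when the round began.

Vector positions are reduced separately. A message is a bundle of \emph{transmissions}, each of which carries one partial aggregate of one position and has the size of one vector element. The transmissions of a given position form its \emph{schedule}.

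A \emph{chain} from $x$ to $y$ is a sequence of transmissions of one position,
\[
 x=x_0\to x_1\to\cdots\to x_m=y,\qquad m\geq1,
\]
made in strictly increasing rounds. The contribution of $x$ can reach another node only along a chain. Hence \emph{the schedule of every position contains a chain from each node to each other node}. This is the only consequence of correctness that we use.

\subsection{The \texorpdfstring{$\alpha$--$\beta$}{alpha--beta} model and full bandwidth optimality}
Messages are routed along paths of directed physical links. Let $E$ be the set of these links, and let $\ell_s(\lambda)$ be the number of bits on link $\lambda$ in round $s$. Write $\Vol_{\mathrm{abs}}$ for the total size of the messages and $\Vol_{\mathrm{phys}}=\sum_{s,\lambda}\ell_s(\lambda)$ for the total link traffic. The three deficiencies of~\cite{sp} are
\[
 \Psi=\frac{\Vol_{\mathrm{abs}}}{2N(p-1)},\qquad
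 \Theta=\frac{\Vol_{\mathrm{phys}}}{\Vol_{\mathrm{abs}}},\qquad
 \Omega=\frac{\sum_s\max_\lambda\ell_s(\lambda)}{\Vol_{\mathrm{phys}}/|E|},
\]
and the running time is
\begin{equation}\label{eq:time}
 \alpha S+\beta\sum_s\max_\lambda\ell_s(\lambda)
 =\alpha S+\beta\,\frac{2N(p-1)}{|E|}\,\Psi\Theta\Omega.
\end{equation}

\begin{definition}[Full bandwidth optimality~\cite{sp}]
A scheme with $\Psi=\Theta=\Omega=1$ is called \emph{fully bandwidth-optimal}.
\end{definition}

Here $\Psi=1$ says that the average position uses $2p-2$ transmissions, and $\Theta=1$ says that only neighbors communicate. The condition $\Omega=1$ says that, within each round, all links are equally loaded.

\subsection{Torus notation}
Fix $n\geq3$ and $d\geq1$. The torus $\Tor_n^d$ has the $p=n^d$ nodes of $\mathbb Z_n^d$ and the $2dp$ directed links $x\to x\pm e_j$, where $e_1,\ldots,e_d$ are the unit vectors. Let $|t|$ be the distance from $0$ to $t$ on the cycle $\mathbb Z_n$. Then $\dist(x,y)=\|x-y\|$, where $\|z\|=\sum_j|z_j|$. Put
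\begin{equation}\label{eq:L}
 k=\lfloor n/2\rfloor,\qquad H=dk,\qquad
 L=2(d-1)k+n-1=\begin{cases}2H,&n\text{ odd},\\2H-1,&n\text{ even}.\end{cases}
\end{equation}
Finally, let $a=(k,\ldots,k)$. We call $x+a$ the \emph{antipode} of $x$. For odd $n$, it is one of several nodes at distance $H$ from $x$.

\subsection{Related work}\label{sec:related}
\paragraph{The original proof.}
The argument of~\cite{sp} follows the least number of nodes whose partial aggregates cover all inputs, and bounds the number of transmissions through this quantity (Proposition~A.1 there). An induction in the equality case shows that the result first appears at one node or at two adjacent nodes (Lemma~A.2). A further lemma shows that all later transmissions carry the full result (Lemma~A.4). The two possibilities are then compared using vertex and edge eccentricities (Corollary~A.5). We need no counterpart of the first three steps, and a single identity replaces the fourth.

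\paragraph{Normal forms.}
Lu, He, Yan, and Tang~\cite[Theorem~1]{lu} adapt the same covering argument to even two-dimensional tori. They recover the bound $2H-1$ and describe all minimum-volume schedules that attain it. Both~\cite{sp} and~\cite{lu} thus obtain structural information that our proof does not provide.

\paragraph{One-way gossip.}
The schedule of one position is a gossip scheme with one-way calls, and chains are its strict temporal paths. Harary and Schwenk~\cite{harary} proved that such a scheme needs $2p-2$ calls; see~\cite{patarasuk} for allreduce. The usual proof, given in~\cite[Proposition~2.1]{sp}, counts an early outgoing and a late incoming transmission for every node but the first to learn the result. Our marking is a variant of this count. The difference is that we select the transmissions along chains between antipodes and read the number of rounds from a coincidence between them. For two-way calls, the least number of calls under a deadline is studied in~\cite{klobas,carnevale}.

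\section{The Schedules: Construction and Symmetry}\label{sec:construction}
This section recalls SP-allreduce and its two-root variant~\cite[Section~3 and Proposition~A.6]{sp}. As in that paper, we assume that the vector can be divided into $2dp$ equal chunks. The lower bound does not use this assumption.

Let the root set $R$ be either $\{0\}$ or $\{0,e_1\}$, and put $h=\max_x\dist(x,R)$. Give each node outside $R$ a parent that is adjacent to it and one step closer to $R$. The \emph{base schedule} has three steps.

\begin{description}
\item[Step 1 (Reduction).]
For $i=h,h-1,\ldots,1$, spend one round in which the nodes at distance $i$ from $R$ send their aggregates to their parents. Every node sends after its children, so each root obtains the aggregate of its tree.
\item[Step 2 (Exchange).]
If there are two roots, they exchange aggregates in one round. In either case, every root now has the result.
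\item[Step 3 (Dissemination).]
For $i=1,\ldots,h$, spend one round in which the nodes at distance $i$ from $R$ receive the result from their parents.
\end{description}

Let $\rho$ shift the coordinates cyclically, and consider the $2dp$ torus automorphisms
\[
 x\mapsto t+\varepsilon\rho^j(x),\qquad
 t\in\mathbb Z_n^d,\quad\varepsilon\in\{+1,-1\},\quad0\leq j<d.
\]
Assign one chunk to each automorphism and reduce it by the corresponding image of the base schedule, running all images simultaneously. The scheme with $R=\{0\}$ is SP-allreduce.

\section{Fully Bandwidth-Optimal Allreduce on Tori}\label{sec:torus}
\subsection{Bandwidth and round guarantees}
\begin{proposition}[Symmetrized schedules~\cite{sp}]\label{prop:upper}
Both schemes of Section~\ref{sec:construction} are fully bandwidth-optimal. SP-allreduce takes $2H$ rounds. For even $n$, the two-root scheme takes $2H-1$ rounds.
\end{proposition}
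\begin{proof}
Each position uses $2(p-|R|)+2(|R|-1)=2p-2$ transmissions, all between neighbors, so $\Psi=\Theta=1$. Exactly one of the automorphisms takes a given directed link to another given directed link: the two directions determine $\varepsilon$ and $j$, and the two tails then determine $t$. If the base schedule makes $m$ transmissions in some round, every link therefore carries exactly $m$ chunks in that round. Thus $\Omega=1$.

The number of rounds is $2h+|R|-1$. For $R=\{0\}$, we have $h=H$. For $R=\{0,e_1\}$ and $n=2k$, the largest distance to $\{0,1\}$ in $\mathbb Z_n$ is $k-1$, so $h=H-1$.
\end{proof}

\subsection{Optimality of SP-allreduce}
\begin{lemma}[Round lower bound]\label{lem:main}
Suppose that the schedule of one position on $\Tor_n^d$ has fewer than $2p$ transmissions, all between neighbors. Then $S\geq L$.
\end{lemma}
\begin{proof}
For each node $x$, let $f(x)$ be the first transmission of some chain from $x$ to $x+a$, and let $g(x)$ be the last transmission of some chain from $x+a$ to $x$. The $p$ transmissions $f(x)$ have distinct senders, and the $p$ transmissions $g(x)$ have distinct receivers. There are fewer than $2p$ transmissions in all, so $f(u)=g(v)$ for some nodes $u$ and $v$.

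This common transmission goes from $u$ to $v$, so $v-u=\pm e_j$ for some $j$. The chain that it ends travels from $v+a$ to $u$ in earlier rounds. The chain that it begins travels from $v$ to $u+a$ in later rounds:
\[
 \underbrace{v+a\to\cdots\to u}_{\text{earlier rounds}}
 \;\longrightarrow\;
 \underbrace{v\to\cdots\to u+a}_{\text{later rounds}}.
\]
A chain advances by at most one link per round. Since $|k-1|=k-1$ and $|k+1|=n-k-1$, we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
 S&\geq\dist(v+a,u)+1+\dist(v,u+a)\\
  &=\|a+e_j\|+\|a-e_j\|+1\\
  &=2(d-1)k+(n-k-1)+(k-1)+1=L.
\end{aligned}
\end{equation}
This proves the lemma.
\end{proof}

\begin{theorem}[Optimality of SP-allreduce~{\cite[Theorem~4.2]{sp}}]\label{thm:main}
Let $n\geq3$ and $d\geq1$. The least number of rounds of a fully bandwidth-optimal allreduce scheme on $\Tor_n^d$ is $2H$ if $n$ is odd and $2H-1$ if $n$ is even. SP-allreduce belongs to this class and takes $2H$ rounds. Its running time is the least in the class for odd $n$, and is larger than the least by $\alpha$ for even $n$.
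\end{theorem}
\begin{proof}
Consider a fully bandwidth-optimal scheme. Since $\Psi=1$, some position uses at most $2p-2$ transmissions. Since $\Theta=1$, they are all between neighbors. Lemma~\ref{lem:main} gives $S\geq L$, and Proposition~\ref{prop:upper} shows that $L$ is attained. By Equation~\eqref{eq:time}, the running time of every scheme in the class is $\alpha S$ plus the same constant, which gives the last assertion.
\end{proof}

The lower bound used only $\Theta=1$ and $\Vol_{\mathrm{abs}}<2pN$. The strict inequality cannot be dropped in general. On the triangle $\Tor_3^1$, where $L=2$, sending every input to both neighbors finishes in one round with volume $2pN$.

\section{Extensions}\label{sec:extensions}
\subsection{Unequal side lengths}
On $\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_d}$ with all $n_i\geq3$, take $a=(\lfloor n_1/2\rfloor,\ldots,\lfloor n_d/2\rfloor)$ and $H=\|a\|$. The pigeonhole step is unchanged. If the common transmission runs along axis $j$, the calculation in Equation~\eqref{eq:key} gives
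\[
 S\geq2H-2\lfloor n_j/2\rfloor+n_j-1.
\]
Thus $S\geq2H-1$ always, and $S\geq2H$ when all sides are odd. Every two-dimensional torus with sides at least three has a fully bandwidth-optimal scheme with $2H$ rounds~\cite[Theorem~6.1]{sp}. That scheme is therefore round-optimal in its class when both sides are odd, and within one round of optimal otherwise.

\subsection{Coded messages}
We can also drop the assumption that positions are reduced separately. In a \emph{coded} scheme, the sender, receiver, round, and bit length of every message are fixed in advance. Its content is an arbitrary function of the sender's input and of the messages the sender received in earlier rounds. A node's output is a function of its input and of all messages it received. We combine the proof of Lemma~\ref{lem:main} with a standard cut-set argument.

\begin{proposition}[Coded lower bound]
Let the reduction be addition in an abelian group of order $2^N$. A coded scheme on $\Tor_n^d$ with $\Theta=1$ and $S<L$ has $\Vol_{\mathrm{abs}}\geq2pN$.
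\end{proposition}
\begin{proof}
Form chains from whole messages. Let $A_x$ be the set of messages that begin a chain from $x$ to $x+a$, and let $B_x$ be the set of those that end a chain from $x+a$ to $x$. The sets $A_x$ have distinct senders, and the sets $B_x$ have distinct receivers. A message in $A_u\cap B_v$ would give $S\geq L$ by Equation~\eqref{eq:key}. Hence the $2p$ sets are pairwise disjoint, and it suffices to show that each carries at least $N$ bits.

First vary only the input of $x$, and consider the messages that begin a chain ending at $x+a$. Those sent by $x$ form $A_x$. Each of the others is a function of a fixed input and of earlier messages of the same kind. By induction on rounds, the contents of $A_x$ determine all these messages, and hence the output of $x+a$. This output takes $2^N$ values, so $A_x$ carries at least $N$ bits.

Now vary only the input of $x+a$. By induction on rounds, a message that ends no chain from $x+a$ is constant. The contents of $B_x$ therefore determine the output of $x$, which again takes $2^N$ values.
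\end{proof}

\section{Conclusion}
With fewer than $2p$ transmissions, the chains between antipodes cannot all have their own first and last transmissions. One coincidence already forces $2(d-1)\lfloor n/2\rfloor+n-1$ rounds. Together with the schedules of Cherniavskii, Kupavskii, Mironov, and Moiseev, this proves their optimality theorem for both parities without an analysis of the equality case.

\begin{thebibliography}{9}

\bibitem{carnevale}
D.~Carnevale, G.~D'Angelo, and M.~Olsen.
Approximating optimal labelings for temporal connectivity.
arXiv:2504.16837, 2025.

\bibitem{sp}
M.~Cherniavskii, A.~Kupavskii, G.~Mironov, and S.~Moiseev.
SP-Allreduce: Symmetric tree schedules for tori and beyond.
arXiv:2610.16387, 2026.

\bibitem{harary}
F.~Harary and A.~J. Schwenk.
The communication problem on graphs and digraphs.
\emph{Journal of the Franklin Institute}, 297:491--495, 1974.

\bibitem{jain}
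N.~Jain and Y.~Sabharwal.
Optimal bucket algorithms for large MPI collectives on torus interconnects.
In \emph{Proceedings of the 24th ACM International Conference on Supercomputing}, 2010.

\bibitem{klobas}
N.~Klobas, G.~B. Mertzios, H.~Molter, and P.~G. Spirakis.
The complexity of computing optimum labelings for temporal connectivity.
arXiv:2202.05880, 2022.

\bibitem{lu}
T.~Lu, X.~He, Q.~Yan, and X.~Tang.
Chunk granularity and load tradeoffs for AllReduce on even square tori.
arXiv:2612.38332, 2026.

\bibitem{patarasuk}
P.~Patarasuk and X.~Yuan.
Bandwidth optimal all-reduce algorithms for clusters of workstations.
\emph{Journal of Parallel and Distributed Computing}, 69(2):117--124, 2009.

\bibitem{rabenseifner}
R.~Rabenseifner.
Optimization of collective reduction operations.
In \emph{International Conference on Computational Science}, 2004.

\end{thebibliography}

\end{document}
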